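# WHICH TOKENS VERSUS HOW MANY: THE CRITICAL DISTILLATION LOSS OF TOP-p SPARSE ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-p sparse attention asks a small index to decide both which tokens matter and how many to keep. Indexers trained by KL distillation keep too many, and new training losses have been proposed as a cure. We determine when a cure exists. Consider one attention head with Gaussian queries and keys from any concentrated high-dimensional distribution. Let $\varepsilon$ be the smallest distillation loss attainable with a given number of index bits per token. For all but very loose accuracy requirements, we prove a sharp threshold at an explicit critical loss $\varepsilon_c$, which does not depend on the dimension, the key distribution or the context length $n$. Below $\varepsilon_c$, a KL-optimal index with a modified cut stays within a constant factor of the teacher's budget. Above $\varepsilon_c$, every selector that relies on the index and preserves attention mass over-selects by a factor $\Omega(n)$ on some workload. This holds however it was trained, and even if it knows the teacher's ranking. The threshold disappears if the selector may first read a constant number of exact keys.

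## 1 INTRODUCTION

Long-context models increasingly attend to a small set of tokens chosen by a learned indexer (DeepSeek-AI, 2025). The number of tokens that a query needs varies widely. Top-p methods therefore aim to retain a fixed share of the attention mass (Lin et al., 2025; Li et al., 2026; Zhou et al., 2026).

CaliTopP (Anonymous, 2027) found that a KL-distilled indexer can rank well and still over-select badly under top-p. Its authors prove that this occurs in a one-parameter family, and they add a budget loss intended to repair it without enlarging the indexer. Their work leaves a basic question unanswered. Is over-selection a fault of the training objective, or does choosing the budget require information that a small index lacks?

An answer has to overcome three obstacles. ❶ A lower bound must cover every encoder, scorer and cut rule, including those tailored to the key distribution. ❷ A matching selector must handle every attention profile with one setting of its parameters. ❸ The two bounds must meet at a quantity that describes the indexer's capacity in familiar terms.

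We show that the best attainable KL loss is such a quantity. Our results are these:

- We find the critical loss $\varepsilon_c$ at which the best achievable budget inflation jumps from $O(1)$ to $\Omega(n)$.
- We show that no other training objective moves this threshold. A KL-optimal index reaches it with a closed-form temperature, a shifted mass threshold and a constant enlargement of the selected set.
- We show that the threshold concerns only how many tokens to keep. It vanishes when the budget is supplied, or when $O(1)$ exact keys can be read.

## 2 RELATED WORK

### 2.1 Top-p Sparse Attention

For a distribution $a$ on $[n]$, write $a(T)=\sum_{i\in T}a_i$, and let $N_p(a)$ be the least size of a set with $a(T)\ge p$.

Twilight (Lin et al., 2025) and Double-P (Ni et al., 2026) estimate such a set from approximate scores. RaBitQCache (Li et al., 2026) uses unbiased logit estimates for this purpose, as we do. RTPurbo (Zhou et al., 2026) and CaliTopP train the indexer. MagicPIG (Chen et al., 2025) and vAttention (Desai et al., 2025) estimate attention from sampled exact logits, and our selector in §4.2 uses the same idea.

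Known lower bounds concern the space needed to sketch attention outputs (Liberty et al., 2026) and the time needed to find heavy tokens (Haverbeck et al., 2026). The construction in CaliTopP concerns one loss and one model family. None of these separates the information needed to rank from the information needed to set a budget.

### 2.2 Quantized Inner Products

Kipnis and Reeves (2021) show that random spherical codes behave like additive Gaussian noise. Sharp mean-squared errors for compressed correlations and inner products are due to Hadar et al. (2019), Ordentlich and Polyanskiy (2024), and Balasubramanian et al. (2026). The last paper uses a Gaussian query shifted towards the key, which we also use. Mean-squared error does not settle our question, because the budget depends on tail probabilities of sums of exponentiated errors.

Our proofs borrow four further ideas:

- conditioning on a weak Gaussian observation (Eldan, 2020; El Alaoui and Montanari, 2022);
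- bounding selection bias by mutual information (Russo and Zou, 2016);
- the two-copy argument for Gaussian projections (Diaconis and Freedman, 1984);
- applying Ehrhard's inequality to quantiles of convex functions (Paouris and Valettas, 2018).

## 3 WHY A SMALL INDEX CANNOT SET ITS OWN BUDGET

**Keys and Queries.** Limits are taken as the dimension $d\to\infty$. The query is $q=\kappa g$, where $g\sim N(0,I_d)$ and $\kappa>0$ is fixed. The key distribution $\mu$ lives on the unit sphere and satisfies

$$|\mathbb Ek|^2\le\gamma,\qquad \mathbb E\exp\big((F(k)-\mathbb EF(k))^2/\gamma\big)\le2 \tag{1}$$

for every convex 1-Lipschitz $F$. Thus $1/\gamma$ is an effective dimension. Uniform keys have $\gamma=O(1/d)$, and normalized $N(0,\Sigma)$ keys have $\gamma=O(\|\Sigma\|/\operatorname{tr}\Sigma)$.

We assume $n\to\infty$ and $\gamma\ln^6n\to0$, which allows any context length polynomial in the effective dimension. The logits are $s_i=\langle q,k_i\rangle$, and the teacher is $a=\operatorname{softmax}(s)$.

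**Indexers and Their Loss.** A *code* is any map $C$ from keys to $m$-bit strings, where $m$ may depend on $d$. A *scorer* is any function $f(q,C)$. Let $\mu_q^{s}$ and $\mu_q^{f}$ be the probability measures proportional to $e^{\langle q,k\rangle}\mu(dk)$ and $e^{f(q,C(k))}\mu(dk)$. Define

$$\varepsilon_m=\inf_{C,f}\ \mathbb E_q\,\mathrm{KL}\big(\mu_q^{s}\,\|\,\mu_q^{f}\big). \tag{2}$$

This is the usual distillation loss in the limit of a long context of independent keys.

**Workloads.** A task prescribes an attention profile. We model it by arbitrary offsets $b_1,\dots,b_n$ with $\max_i|b_i|=O(\ln n)$ and a *window* $\pi$. A window is a fixed, compactly supported Lipschitz density, and it may be arbitrarily narrow. Given $q$, the keys are independent, and $k_i$ has law proportional to

$$\frac{\pi(\langle q,k\rangle-b_i)}{\varphi_\kappa(\langle q,k\rangle)}\,\mu(dk). \tag{3}$$

Here $\varphi_\kappa$ is the $N(0,\kappa^2)$ density, and we use $\mu$ itself if (3) vanishes. So $s_i-b_i$ approximately follows $\pi$, and the key is otherwise generic. The selector does not know the workload.

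**What a Selector Must Achieve.** An *index-only selector* is any randomized map from $(q,C(k_1),\dots,C(k_n))$ to a set $T\subseteq[n]$. Fix $0<p_-<p_+<1$ and $\alpha,\beta\in(0,\frac12)$. A selector has *inflation* $R$ if, on every workload,

$$\limsup\Pr[a(T)<p_-]\le\alpha,\qquad \limsup\Pr\big[|T|>R\,N_{p_+}(a)\big]\le\beta. \tag{4}$$

The gap between $p_-$ and $p_+$ excludes failures caused by arbitrarily small mass errors, such as the one constructed in CaliTopP.

Put $\lambda(p)=\ln\frac p{1-p}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Define

$$\Delta=\lambda(p_+)-\lambda(p_-),\qquad \sigma_c=\frac{\Delta}{z_\alpha+z_\beta},\qquad \varepsilon_c=\frac12\Big(\frac1{\kappa^2}+\frac1{\sigma_c^2}\Big)^{-1}. \tag{5}$$

**Theorem 1 (Critical distillation loss).** *Suppose $\varepsilon_m\to\varepsilon$.*

*(a) If $\varepsilon<\varepsilon_c$ and $\sigma_c\le z_\alpha$, some index-only selector has constant inflation. Up to a temperature, it uses a dot-product indexer whose distillation loss is $\varepsilon_m+o(1)$.*

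*(b) If $\varepsilon>\varepsilon_c$, there is $c>0$ such that no $m$-bit code and index-only selector have inflation $cn$. This remains true if the selector is given the teacher's ranking of all tokens.*

*(c) If $\varepsilon<\kappa^2/2$, the indexer in (a) gives constant inflation when the selector is told $N_{p_+}(a)$. It also does so when the selector may instead read a constant number of exact keys.*

An empty index has loss $\kappa^2/2+o(1)$, so (c) requires only that the index be of some use. The condition $\sigma_c\le z_\alpha$ is mild. For $\alpha=\beta=0.05$, it even allows $p_-=0.5$ and $p_+=0.99$.

**The Obstruction.** The proofs are in Appendix A, and we give the idea here. The best $m$-bit code reveals each logit through Gaussian noise of variance

$$\sigma^2=\Big(\frac1{2\varepsilon}-\frac1{\kappa^2}\Big)^{-1}\in[0,\infty], \tag{6}$$

and no code reveals more. The condition $\varepsilon<\varepsilon_c$ is equivalent to $\sigma<\sigma_c$.

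Now place one strong token above a flat background. If its mass is $p_+$, one token suffices. If its mass is slightly below $p_-$, a constant fraction of the context is needed. The ranking is the same in both cases, and one logit differs by about $\Delta$. Telling the cases apart with errors $\alpha$ and $\beta$ requires $\sigma\le\sigma_c$. Part (a) shows that no other attention profile is harder.

Solving $\sigma=\sigma_c$ for $\beta$ gives $\beta=\Phi(z_\alpha-\Delta/\sigma)$, which is positive whenever $\varepsilon>0$. Applying (b) with a small $\beta$ therefore has a further consequence. At any positive loss, an index-only selector that meets the coverage condition has *mean* inflation of order $n$ on some workload, along a subsequence.

## 4 SELECTORS THAT ATTAIN THE BOUNDS

### 4.1 Selection from the Index Alone

Choose $2^m$ unit vectors $u_c$ to maximize $\mathbb E\max_c\langle k,u_c\rangle$, and call the maximum $r_m$. Encode each key by its nearest codeword $u_C$.

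The score $r_m\langle q,u_C\rangle$ is asymptotically KL-optimal, and $r_m^2=1-2\varepsilon_m/\kappa^2+o(1)$ (Proposition 1). This score shrinks logit gaps by the factor $r_m^2$, which is consistent with the flatness reported for distilled indexers. We undo the shrinkage by setting

$$y_i=\langle q,u_{C(k_i)}\rangle/r_m,\qquad \tilde a=\operatorname{softmax}(y). \tag{7}$$

Let $\mathrm{Top}_j$ be the $j$ tokens with the largest $y_i$, or all tokens if $j>n$. When $\sigma<\sigma_c$, we can choose $\tilde p$ with

$$\lambda(p_-)+\sigma z_\alpha<\lambda(\tilde p)+\sigma^2/2<\lambda(p_+)-\sigma z_\beta. \tag{8}$$

The term $\sigma^2/2$ accounts for the mass that noise adds to a diffuse background. For a large integer constant $K$, the selector returns

$$T=\mathrm{Top}_{K^2N_{\tilde p}(\tilde a)}. \tag{9}$$

### 4.2 Selection with a Few Exact Keys

Sample $K$ tokens independently from $\tilde a$ and read their keys. Give a sampled token $i$ the weight $e^{s_i-y_i}$. Return the shortest prefix $\mathrm{Top}_j$ that holds at least a fraction $(p_-+p_+)/2$ of the sampled weight. This takes one round of reads, and $K$ does not depend on $n$.

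## 5 VALUES OF THE THRESHOLD

Table 1 evaluates (5) at $\kappa=2$. For uniform keys with $m/d\to b$, the classical rate–distortion theorem gives $r_m^2\to1-2^{-2b}$. This converts the critical loss into an index size.

Table 1: Critical values computed from (5).

| $p_-$ | $p_+$ | $\alpha=\beta$ | $\sigma_c$ | $\varepsilon_c$ (nats) | Bits per coordinate, uniform keys |
|---|---|---|---|---|---|
| 0.90 | 0.95 | 0.05 | 0.227 | 0.025 | 3.15 |
| 0.80 | 0.95 | 0.10 | 0.608 | 0.169 | 1.78 |
| 0.90 | 0.99 | 0.10 | 0.936 | 0.359 | 1.24 |

With a constant number of exact reads, every positive number of bits per coordinate gives constant inflation.

## 6 CONCLUSION

The best attainable distillation loss decides whether an index can set its own top-p budget. Below $\varepsilon_c$, a KL-optimal representation suffices and only the cut needs to change. Above it, no training objective avoids linear over-selection, although a few exact reads do.

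The theorem is asymptotic, its constants are not optimized, and it makes no claim about the cost of finding the codebook. It treats one head, Gaussian queries and fixed-length per-token codes. We leave open the thresholds for head-averaged attention and for codes built from the whole context.

## A PROOFS

Throughout, $Z,Z',Z_i$ are independent standard normals, and $o_P(1)$ tends to zero in probability. We use three standard results.

- **Donsker–Varadhan.** $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^G$.
- **I-MMSE** (Guo et al., 2005). For bounded $k$ and independent $g\sim N(0,I)$,
$$I(k;\sqrt t\,k+g)=\tfrac12\int_0^t\mathbb E\big|k-\mathbb E[k\mid\sqrt{t'}\,k+g]\big|^2dt'.$$
- **Ehrhard (1983).** If $G$ is convex, then $t\mapsto\Phi^{-1}(\Pr[G(g)\le t])$ is concave.

### A.1 THE LOSS MEASURES QUANTIZATION ERROR

Let $k\sim\mu$ and let $C$ be any $m$-bit code. For an independent Brownian motion $B$, put

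$$Y_t=tk+B_t,\qquad v_t=\mathbb E[k\mid C,Y_t],\qquad e(t)=\mathbb E|v_t|^2.$$

The endpoint $Y_t$ is sufficient for the path up to time $t$. Hence $v_t$ is a martingale, and $e$ is nondecreasing with values in $[0,1]$.

**Lemma 1.** $\mathbb E(|v_t|-r_m)_+^2\le\gamma(t/2+1)$.

*Proof.* Let $u(C,Y_t)$ be a unit vector along $v_t$, and set $F_y(k)=\max_c\langle k,u(c,y)\rangle$. For fixed $y$, this function is convex and 1-Lipschitz, and $\int F_y\,d\mu\le r_m$. Also $|v_t|\le\mathbb E[F_{Y_t}(k)\mid C,Y_t]$. Apply Jensen's inequality, and then Donsker–Varadhan against the product law of $k$ and $Y_t$. By (1),

$$\mathbb E(|v_t|-r_m)_+^2\le\mathbb E\Big(F_{Y_t}(k)-\int F_{Y_t}\,d\mu\Big)^2\le\gamma\big(I(k;Y_t)+\ln2\big).$$

Finally, $I(k;Y_t)\le t/2$ because $|k|=1$. □

**Proposition 1.** *We have $\varepsilon_m=\frac{\kappa^2}2(1-r_m^2)+o(1)$. The code of §4.1 with $f=r_m\langle q,u_C\rangle$ attains this value.*

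*Proof.* Take $q$ and $k$ independent, and put $\rho=e^{\langle q,k\rangle-\kappa^2/2}$ and $\bar\rho=\mathbb E[\rho\mid q]$. Then $\mathbb E\bar\rho=1$. For an independent copy $k'$, we have $\mathbb E\bar\rho^2=\mathbb Ee^{\kappa^2\langle k,k'\rangle}\to1$ by (1).

Jensen's inequality gives $\bar\rho\ge e^{\langle q,\mathbb Ek\rangle-\kappa^2/2}$, and every positive or negative moment of $\bar\rho$ is bounded. Thus $1/\bar\rho\to1$ and $\ln\bar\rho\to0$ in $L^2$. For a scorer with bounded fourth moment, the loss in (2) is therefore

$$\mathbb E[\rho(\ln\rho-f)]+\mathbb E\ln\mathbb E[e^f\mid q]+o(1). \tag{10}$$

Reweighting by $\rho$ shifts $q$ by $\kappa^2k$. For $f=r_m\langle q,u_C\rangle$, the first term is $\kappa^2/2-\kappa^2r_m^2$. The second is at most $\kappa^2r_m^2/2$ by Jensen's inequality. This proves the upper bound.

For any code, the best scorer is $f=\ln\mathbb E[\rho\mid q,C]$, since it gives each cell its teacher mass. It lies between $\mathbb E[\ln\rho\mid q,C]$ and $\mathbb E[\rho\mid q,C]$, so its fourth moment is bounded uniformly over codes. Then (10) equals

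$$I(k;\kappa k+g\mid C)+o(1)=\tfrac12\int_0^{\kappa^2}(1-e(t))\,dt+o(1).$$

Lemma 1 gives $e(t)\le r_m^2+o(1)$ on this interval, uniformly over codes. □

Consequently $r_m\to r$ for some $r\in[0,1]$, and (6) reads $\sigma^2=\kappa^2(1-r^2)/r^2$.

### A.2 THE SCORES OF THE OPTIMAL CODE

Put $\theta=b_i/\kappa$ and $h(\xi)=\kappa\pi(\kappa\xi)/\varphi_1(\xi)$. The function $h$ is bounded and Lipschitz, and $\mathbb Eh(Z)=1$. The weight in (3) equals

$$e^{\theta\langle g,k\rangle-\theta^2/2}\,h(\langle g,k\rangle-\theta). \tag{11}$$

When $r>0$, use the code of §4.1 and put $x=u_C/r_m-k$. The score error is then $y-s=\kappa\langle g,x\rangle$. Define the following function of $g$:

$$A_\theta[\psi]=\int e^{\theta\langle g,k\rangle-\theta^2/2}\,\psi\big(\langle g,k\rangle-\theta,\langle g,x\rangle\big)\,\mu(dk).$$

If $\psi$ ignores its second argument, no code is involved and $r=0$ is allowed. In particular, $A_\theta[h]$ is the normalizer of (3).

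**Lemma 2.** *Let $\psi$ be bounded and Lipschitz. The following hold uniformly over $|\theta|=O(\ln n)$.*

*(i) If $\psi$ ignores its second argument, then $A_\theta[\psi]$ has mean $\mathbb E\psi(Z)$ and variance $O(\sqrt\gamma\ln^2n)$.*

*(ii) If $r>0$, then $A_\theta[\psi]\to\mathbb E\psi(Z,\sigma Z'/\kappa)$ in $L^2$.*

*Proof.* Let primes denote an independent copy, and put $\omega=\langle k,k'\rangle$. Shifting $g$ by $\theta k$ gives

$$\mathbb EA_\theta[\psi]=\mathbb E\psi\big(\langle g,k\rangle,\langle g,x\rangle+\theta\langle k,x\rangle\big).$$

Shifting it by $\theta(k+k')$ gives $\mathbb EA_\theta[\psi]^2=\mathbb E[e^{\theta^2\omega}\Psi\Psi']$, where

$$\Psi=\psi\big(\langle g,k\rangle+\theta\omega,\ \langle g,x\rangle+\theta\langle k+k',x\rangle\big)$$

and $\Psi'$ exchanges the two copies. By (1), $\omega$ has sub-Gaussian norm $O(\sqrt\gamma)$. Hence $\mathbb E|e^{\theta^2\omega}-1|=O(\sqrt\gamma\ln^2n)$.

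For (i), the normals $\langle g,k\rangle$ and $\langle g,k'\rangle$ have correlation $\omega$. Removing the shifts and making these normals independent changes $\mathbb E\Psi\Psi'$ by $O((1+|\theta|)\mathbb E|\omega|)$. This proves (i).

For (ii), apply (1) to linear functions and to $\max_c\langle k,u_c\rangle$. It shows that $\langle k',x\rangle$ and $\langle k,x\rangle=\langle k,u_C\rangle/r_m-1$ have sub-Gaussian norm $O(\sqrt\gamma)$. So all the shifts vanish in probability, and $|x|^2\to r^{-2}-1=\sigma^2/\kappa^2$.

It remains to control $\langle x,x'\rangle$. Let $v=\mathbb E[k\mid C]$. Optimality of the codebook gives

$$r_m=\mathbb E\langle v,u_C\rangle\le\mathbb E|v|\le r_m,$$

so $v=|v|u_C$. Then $|v|=\mathbb E[\langle k,u_C\rangle\mid C]\to r$ in probability. Since $\langle v,v'\rangle=\mathbb E[\omega\mid C,C']\to0$, we get $\langle u_C,u_{C'}\rangle\to0$ and hence $\langle x,x'\rangle\to0$.

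The Gram matrix of $k,x,k',x'$ thus tends to $\operatorname{diag}(1,\sigma^2/\kappa^2,1,\sigma^2/\kappa^2)$. The first moment converges to the claimed limit and the second to its square. □

**Proposition 2.** *Let $r>0$ and fix a workload. There is a coupling with a random distribution $a^0$ and variables $X_i=e^{\sigma Z_i-\sigma^2/2}$, independent of $a^0$, such that some positive multiple $w$ of $\tilde a$ satisfies*

$$\|a-a^0\|_1+\|w-w^0\|_1=o_P(1),\qquad w_i^0:=a_i^0X_i.$$

*Proof.* We first bound all normalizers from below. The window $\pi$ is bounded below on some interval of length $2\delta$. Fix a window $\pi_*$ supported in $[0,\delta]$. Each $\pi(\cdot-b_i)$ dominates a fixed multiple of $\pi_*(\cdot-j\delta)$ for one of $O(\ln n)$ integers $j$. Apply Lemma 2(i), Chebyshev's inequality and a union bound over $j$. All $n$ normalizers then exceed a positive constant on an event $\Omega$ of probability $1-O(\sqrt\gamma\ln^3n)\to1$.

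By Lemma 2, the conditional law of $(s_i-b_i,\,y_i-s_i)$ given $g$ converges weakly to $\pi\otimes N(0,\sigma^2)$. The convergence is in probability and uniform in $i$. Given $g$, couple each pair, independently over $i$, with a pair $(s_i^0-b_i,\sigma Z_i)$ having exactly the limit law. Choose the couplings so that the differences vanish in probability, uniformly in $i$. The new pairs are i.i.d.

The first-moment formula in Lemma 2, applied to $\psi(\xi,\zeta)=h(\xi)e^{2\kappa\zeta}$, gives

$$\mathbb E\big[1_\Omega\,e^{2(y_i-s_i)}\big]\le O(1)\cdot\mathbb Ee^{2\kappa^2|x|^2+2\kappa\theta\langle k,x\rangle}=O(1).$$

On $\Omega$, the variables $s_i-b_i$ are bounded. Uniform integrability now yields

$$\max_i\ e^{-b_i}\,\mathbb E\Big[1_\Omega\big(|e^{s_i}-e^{s_i^0}|+|e^{y_i}-e^{s_i^0+\sigma Z_i}|\big)\Big]\to0.$$

Moreover, $\sum_je^{s_j^0}$ is at least a constant times $\sum_je^{b_j}$. Take $a^0=\operatorname{softmax}(s^0)$ and $w_i=e^{y_i-\sigma^2/2}/\sum_je^{s_j^0}$. Summing over $i$ and applying Markov's inequality proves the claim. □

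### A.3 THE LOWER BOUND

Let $P_{\theta,h}$ be the law of $(g,k)$ with density (11) relative to $N(0,I)\otimes\mu$.

**Lemma 3.** *Fix $0<\sigma'<\sigma$, and take any sequences of $m$-bit codes and of numbers $\theta=O(\ln n)$. There are randomized maps $\mathcal M$, not depending on the window, with the following property. For each window $\pi$, the law of $(C,g)$ under $P_{\theta,h}$ is within total variation $o(1)$ of the law of $\mathcal M(S+\sigma'Z)$, where $S\sim\pi$.*

*Proof.* **Step 1: side information.** Put $L=\max(|\theta|,\ln n)$ and $J=\lceil L^3\rceil$. Since $e$ is monotone and lies in $[0,1]$, some $\tau\le4L^2J$ satisfies

$$e(\tau+4L^2)-e(\tau)\le1/J.$$

Let $\mathcal F=(C,Y_\tau)$, with $Y_\tau$ independent of $g$ given $k$, and let $v=v_\tau$. As $\gamma\tau\to0$, Lemma 1 gives $|v|\le r+o_P(1)$.

**Step 2: replacing $k$ by $v$.** For $|\vartheta|\le2L$, let $P_\vartheta$ be the law of $(\mathcal F,g)$ when $g\sim N(\vartheta k,I)$. Let $Q_\vartheta$ be its law when $g\sim N(\vartheta v,I)$. Given $\mathcal F$, their densities relative to $N(0,I)$ are

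$$\Lambda_\vartheta(g)=\mathbb E_k\big[e^{\vartheta\langle g,k\rangle-\vartheta^2/2}\mid\mathcal F\big],\qquad \Lambda^0_\vartheta(g)=e^{\vartheta\langle g,v\rangle-\vartheta^2|v|^2/2}.$$

By I-MMSE, with the mutual information taken under $g\sim N(\vartheta k,I)$,

$$\mathrm{KL}(P_\vartheta\|Q_\vartheta)=\frac{\vartheta^2}2\mathbb E|k-v|^2-I(k;g\mid\mathcal F)=\frac12\int_0^{\vartheta^2}\big(e(\tau+t)-e(\tau)\big)dt\le\frac{2L^2}J\to0.$$

Pinsker's inequality gives $\Lambda_\vartheta/\Lambda^0_\vartheta\to1$ in $Q_\vartheta$-probability. For fixed $t$, the density $dQ_\theta/dQ_{\theta+t}$ has second moment at most $e^{t^2}$. Hence $\Lambda_{\theta+t}/\Lambda^0_{\theta+t}\to1$ in $Q_\theta$-probability too.

**Step 3: the posterior of the logit.** Put $\xi=\langle g,k\rangle-\theta$ and $M=\langle g-\theta v,v\rangle$. Compute conditional expectations in the model $g\sim N(\theta k,I)$. For every fixed $t$, Bayes' rule and Step 2 give

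$$\mathbb E[e^{t(\xi-M)}\mid\mathcal F,g]=e^{t^2/2-tM}\frac{\Lambda_{\theta+t}}{\Lambda_\theta}=(1+o_P(1))\,e^{t^2(1-|v|^2)/2}.$$

Convergence of moment generating functions at all rational $t$ implies weak convergence, and $1-|v|^2$ ranges over a compact set. So the conditional law of $\xi-M$ is within bounded-Lipschitz distance $o_P(1)$ of $N(0,1-|v|^2)$. Since $h$ is bounded and Lipschitz,

$$\mathbb E[h(\xi)\mid\mathcal F,g]-\mathbb E_Z\,h\big(M+\sqrt{1-|v|^2}\,Z\big)\to0\quad\text{in }L^1(Q_\theta). \tag{12}$$

**Step 4: simulation.** The first term of (12) is the density of $(\mathcal F,g)$ under $P_{\theta,h}$ relative to $P_\theta$. Up to total variation $o(1)$, that law is therefore $Q_\theta$ reweighted by the second term.

The reweighted law has a direct description. Draw $\mathcal F$ and an independent $S\sim\pi$. Make $g-\theta v$ standard normal orthogonally to $v$, and give it the component

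$$|v|S/\kappa+\sqrt{1-|v|^2}\,Z'$$

along $v$. To check this, note that under $Q_\theta$ that component and the argument of $h$ in the second term are standard normals with correlation $|v|$. Reweighting gives the argument the law of $S/\kappa$.

Whenever $\kappa^2(1-|v|^2)\ge\sigma'^2|v|^2$, the component can be generated by multiplying $S+\sigma'Z$ by $|v|/\kappa$ and adding independent noise. By Step 1, this condition holds with probability tending to one. The procedure does not use $\pi$, so it defines $\mathcal M$. □

**Proof of Theorem 1(b).** Here $\sigma>\sigma_c$. Choose $\sigma'\in(\sigma_c,\sigma)$ and $\eta>0$ with

$$\Delta+5\eta<\sigma'(z_\alpha+z_\beta). \tag{13}$$

Take a window $\pi$ supported in $[-\eta,\eta]$. For $j\in\{0,1\}$, workload $j$ has $b_2=\dots=b_n=0$ and $b_1=\ln(n-1)+c_j$, where

$$c_0=\lambda(p_-)-3\eta,\qquad c_1=\lambda(p_+)+2\eta.$$

By Lemma 2(i), the normalizers are positive with probability tending to one. In that case $|\lambda(a_1)-c_j|\le2\eta$, and every other token has mass at most $e^{2\eta}/(n-1)$.

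In workload 1, it follows that $N_{p_+}(a)=1$. In workload 0, we have $a_1\le p':=\lambda^{-1}(\lambda(p_-)-\eta)$. With $c=(p_--p')e^{-2\eta}/3$, every set of at most $cn$ tokens then has mass below $p_-$.

Suppose a selector has inflation $cn$. Guess $j=1$ exactly when $|T|\le cn$. This test has error probabilities at most $\alpha+o(1)$ and $\beta+o(1)$.

The test can be run from $(C(k_1),g)$ alone. Given $g$, the other keys are independent of $k_1$ and their law does not depend on $j$, so they can be simulated. The teacher's ranking can be simulated as well, because token 1 comes first.

Put $\theta=\ln(n-1)/\kappa$, and let $h_j$ correspond to the window $\pi(\cdot-c_j)$. The law of $(g,k_1)$ is within total variation $\mathbb E|A_\theta[h_j]-1|=o(1)$ of $P_{\theta,h_j}$. Given a sample of $N(c_j,\sigma'^2)$, add an independent draw from $\pi$, apply $\mathcal M$, and run the test. The errors remain at most $\alpha+o(1)$ and $\beta+o(1)$.

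The Neyman–Pearson lemma then forces $c_1-c_0\ge\sigma'(z_\alpha+z_\beta)$. Since $c_1-c_0=\Delta+5\eta$, this contradicts (13). □

### A.4 ONE TOKEN IS THE HARDEST CASE

The next lemma makes the upper bound meet the lower bound. In the relevant range, the noisy mass of any set of tokens has tails no worse than those of a single token.

**Lemma 4.** *Let $V=\sum_{i=1}^nc_ie^{\sigma Z_i}$, where $c_i\ge0$ and $\sum_ic_i=1$. Then*

$$\Pr[V<e^{-\sigma z}]\le\Phi(-z)\quad(z\ge0),\qquad \Pr[V>e^{\sigma z}]\le\Phi(-z)\quad(z\ge\sigma).$$

*Proof.* We may assume $\sigma>0$. Jensen's inequality gives $\ln V\ge\sigma\sum_ic_iZ_i$. The right side is a centered normal of variance at most $\sigma^2$, which proves the first bound.

The function $\ln V$ is convex in $(Z_i)$ and unbounded in both directions. By Ehrhard's inequality, $t\mapsto\Phi^{-1}(\Pr[\ln V\le t])$ is a concave increasing bijection of $\mathbb R$. Its inverse $Q$ is convex, and $\ln V$ has the law of $Q(Z)$.

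Put $G(z)=Q(z)-\sigma z$. Since $\ln V\le\sigma\max_iZ_i$, we have $\Phi(-z)\le n\Phi(-Q(z)/\sigma)$. So $G$ is bounded above as $z\to\infty$. Being convex, it is nonincreasing.

The identity $\mathbb EV=e^{\sigma^2/2}$ and Jensen's inequality give

$$1=\mathbb E\big[e^{\sigma Z-\sigma^2/2}e^{G(Z)}\big]=\mathbb Ee^{G(Z+\sigma)}\ge e^{G(\sigma)}.$$

Hence $Q(z)\le\sigma z$ for all $z\ge\sigma$, which is the second bound. □

### A.5 ANALYSIS OF THE SELECTORS

Assume $r>0$ and work in the coupling of Proposition 2. Fix $\eta>0$. Call an event *rare* if its probability is $O(K^{-1/2})+o(1)$, where the implied constant depends only on $\sigma$ and $\eta$.

**Lemma 5.** *There is a vector $0\le a'\le a$ with $\|a-a'\|_1=o_P(1)$ such that, for $\chi=\sum_ia_i'^2/\tilde a_i$,*

$$\sqrt\chi\le D+o_P(1)$$

*for some nonnegative random variable $D$ with $\mathbb ED\le e^{\sigma^2/2}$. Outside a rare event, every $H\subseteq[n]$ satisfies*

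$$a(\mathrm{Top}_{K|H|})\ge a(H)-\eta. \tag{14}$$

*Proof.* Put $W=\sum_ia_i^0X_i$ and $U=\sum_ia_i^0/X_i$, so that $\mathbb EW=1$ and $\mathbb EU=e^{\sigma^2}$. Let $a_i'=\min(a_i,a_i^0,w_i/X_i)$. Then $a_i'^2\le a_i^0w_i/X_i$, which gives

$$\chi\le w([n])\,U=WU+o_P(1).$$

Take $D=\sqrt{WU}$ and use Cauchy–Schwarz to bound its mean.

Next let $\delta_i=(w_i^0-w_i)_+$, so that $\delta_i\le a_i^0X_i$. By Cauchy–Schwarz,

$$\|a-a'\|_1\le\|a-a^0\|_1+\sum_i\delta_i/X_i\le\|a-a^0\|_1+\sqrt{U\|\delta\|_1}=o_P(1).$$

Finally, tokens outside $\mathrm{Top}_{K|H|}$ have $\tilde a_i\le1/(K|H|)$. The omitted part of $H$ therefore has proxy mass at most $1/K$. By Cauchy–Schwarz, its teacher mass is at most $\sqrt{\chi/K}+\|a-a'\|_1$. Markov's inequality gives (14). □

**Proof of Theorem 1(a).** By (8), we can choose $z'_\alpha>z_\alpha$, $z'_\beta>z_\beta$ and a small $\eta>0$ such that

$$\frac{t_+(p_-+2\eta)+2\eta}{1-p_--5\eta}<\frac{\tilde p}{1-\tilde p}<\frac{t_-(p_+-\eta)-\eta}{1-p_++3\eta}, \tag{15}$$

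where $t_+=e^{\sigma z'_\alpha-\sigma^2/2}$ and $t_-=e^{-\sigma z'_\beta-\sigma^2/2}$. Note that $z'_\alpha>\sigma_c>\sigma$.

Outside an event of probability $o(1)$, both $\|a-a^0\|_1$ and $\|w-w^0\|_1$ are at most $\eta$. The probability bounds on $w^0$ below hold conditionally on $a^0$.

*Budget.* Let $j=N_{p_+-\eta}(a^0)$, so that $j\le N_{p_+}(a)$. Let $H$ hold the $\min(Kj,n)$ largest entries of $a^0$. Entries outside $H$ are at most $1/K$, so $\operatorname{Var}w^0(H^c)\le e^{\sigma^2}/K$. By Chebyshev's inequality, outside a rare event,

$$w(H^c)\le1-p_++3\eta.$$

By Lemma 4, outside an event of probability at most $\Phi(-z'_\beta)$,

$$w(H)\ge t_-(p_+-\eta)-\eta.$$

Then (15) gives $\tilde a(H)>\tilde p$. Thus $N_{\tilde p}(\tilde a)\le Kj$ and $|T|\le K^3N_{p_+}(a)$.

*Coverage.* Now let $j=N_{p_-+2\eta}(a^0)$. We show that $N_{\tilde p}(\tilde a)\ge j/K$.

Let $H$ hold the $j-1$ largest entries of $a^0$. Then $a^0(H)<p_-+2\eta$, and all entries outside $H$ are at most $1/j$. The claim is trivial when $j\le K$, so assume $j>K$.

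By Lemma 4, $w^0(H)\le t_+(p_-+2\eta)$ outside an event of probability at most $\Phi(-z'_\alpha)$. Also, $\mathbb E\sum_{i\notin H}(w_i^0)^2\le e^{\sigma^2}/j$. By Chebyshev's and Markov's inequalities, outside a rare event,

$$w^0(H^c)\ge1-p_--3\eta,\qquad \sum_{i\notin H}(w_i^0)^2\le K\eta^2/j.$$

For every set $I$ with $|I|\le j/K$, Cauchy–Schwarz now gives $w^0(I\setminus H)\le\eta$. Therefore

$$w(I)\le t_+(p_-+2\eta)+2\eta,\qquad w(I^c)\ge1-p_--5\eta.$$

By (15), $\tilde a(I)<\tilde p$, which proves the claim.

It follows that $T\supseteq\mathrm{Top}_{Kj}$. The $j$ largest entries of $a^0$ have teacher mass at least $p_-+\eta$. So (14) gives $a(T)\ge p_-$ outside a further rare event.

We have $\Phi(-z'_\alpha)<\alpha$ and $\Phi(-z'_\beta)<\beta$. A large $K$, chosen independently of the workload, therefore gives (4) with $R=K^3$. The indexer is asymptotically KL-optimal by Proposition 1. □

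**Proof of Theorem 1(c).** Set $\eta=(p_+-p_-)/4$ and $I_+=\mathrm{Top}_{KN_{p_+}(a)}$. By (14), $a(I_+)\ge p_-+3\eta$ outside a rare event. A selector that knows $N_{p_+}(a)$ can return $I_+$, which proves the first claim.

For the selector of §4.2, let $i_1,\dots,i_K$ be the samples and put

$$E(I)=\frac1K\sum_{\ell=1}^K\frac{a_{i_\ell}}{\tilde a_{i_\ell}}\,1\{i_\ell\in I\}.$$

Since $a_i/\tilde a_i$ is proportional to $e^{s_i-y_i}$, the selector returns the shortest prefix with $E(I)/E([n])\ge p_-+2\eta$.

Condition on everything except the samples, and split $a=a'+(a-a')$. Bounding the first part by its variance and the second by its mean gives, for each fixed $I$,

$$\mathbb E|E(I)-a(I)|\le\sqrt{\chi/K}+2\|a-a'\|_1.$$

Let $I_-$ be the longest prefix with teacher mass below $p_-$. Apply the bound to $I_-$, $I_+$ and $[n]$. By Lemma 5, outside a rare event, both ratios $E(I_\pm)/E([n])$ are within $\eta$ of $a(I_\pm)$.

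The returned prefix is then strictly longer than $I_-$ and contained in $I_+$. Hence $a(T)\ge p_-$ and $|T|\le KN_{p_+}(a)$. For a large constant $K$, the rare events have total limiting probability below $\min(\alpha,\beta)$. □
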